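# One Sweep for Three Neighbors: A Short Proof of Local Fairness on a Path

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the division of a path of indivisible items into connected bundles for three agents. Hummel and Igarashi (AAMAS, 2024) proved that, under additive utilities, some such allocation gives every agent her pairwise maximin share (PMMS) with respect to her neighbors, and that it can be computed in polynomial time. We give a short, self-contained proof based on one left-to-right sweep in the style of Stromquist's moving-knife procedure. The proof needs only monotone utilities, and the algorithm makes $O(m)$ utility queries on a path of $m$ items. Moreover, still for three agents with monotone utilities on a path, a small change to the sweep guarantees the maximin share (MMS) together with PMMS, using $O(m^2)$ queries. This answers a question left open by Hummel and Igarashi.

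## 1 Introduction

Three bands are to share an evening on a festival stage. The evening consists of indivisible slots, each band needs consecutive slots, and the bands disagree about which slots are valuable. A band is likely to complain if its slots and those of an adjacent band could be split into two sets that it considers both better than its own. Can the organizer always avoid such complaints?

Hummel and Igarashi [8] formalized this requirement as *pairwise maximin share* (PMMS) fairness between neighbors, within the graph fair division model of Bouveret et al. [4]. Their Theorem 5.1 states that, for three agents with additive utilities on a path, a connected PMMS allocation exists and is computable in polynomial time. We regard this as their main theorem, since it is their only exact guarantee for more than two agents with unrestricted additive utilities. We do not revisit their results on approximate PMMS or on identical agents.

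Their proof first computes a PMMS partition for each agent separately, using a dynamic program for trees. It then groups the fifteen possible orders of the six cut points into seven cases, which are settled with the help of seven lemmas. One of these lemmas fails for general monotone utilities, as they point out. We know of no other proof, and so we ask:

> *Can the two cuts be found directly, without first building and comparing a partition for each agent?*

**Table 1.** Connected allocations of a path of $m$ items to three agents.

| Property | Hummel and Igarashi [8] (additive utilities) | This paper (monotone utilities) |
|---|---|---|
| PMMS | Exists; polynomial time | Exists; $O(m)$ queries (Th. 3.1) |
| MMS & PMMS | Open | Exists; $O(m^2)$ queries (Th. 4.1) |

### 1.1 Our contributions

In Section 2, we recall the model. We also observe that, on a path with monotone utilities, PMMS holds toward a neighbor if envy disappears once the neighbor's item at the common border is removed.

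In Section 3, we give the new proof, for three agents with monotone utilities on a path. We move the first cut to the right, keep the second cut at the median of the agents' marks, and stop as soon as someone accepts the left bundle. The four inequalities that PMMS requires can be read off from the definitions of the two cuts. No outside result is used.

In Section 4, we obtain MMS and PMMS simultaneously in the same setting. That section is not needed for the proof in Section 3.

**Related work.** The plan of our algorithm is due to Stromquist [9]. In his envy-free procedure for a divisible cake, a sword moves from left to right while three agents bisect the remainder. When someone calls for the left piece, the cake is cut at the sword and at the median knife.

The closest discrete procedure is that of Bilò et al. [3]. They adapted Stromquist's procedure to three agents with monotone utilities on a path, obtaining MMS and envy-freeness up to one item (EF1). We borrow their device of hiding one item during a comparison, and our marks are a variant of their "lumpy ties". Their guarantee allows the removed item to be at either end of the envied bundle, which does not imply PMMS [8, Proposition 2.3]. We always hide the item at the common border. On the other hand, we never have to compare the two outer bundles, and this is what keeps our sweep short.

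PMMS originates with Caragiannis et al. [6], in a setting without connectivity constraints where all pairs of agents are compared. In that setting, existence is now known to fail. Byrka et al. [5] gave a counterexample with three monotone agents, and Aziz [1] gave one with four additive agents. Counterexamples with three additive agents are due to Gölz and to Bei et al. [2]; see Feldman and Nissan [7] for an account and further examples.

## 2 Model and fairness concepts

Let $[s]=\{1,\dots,s\}$. The items $V=[m]$ lie on a path in this order, and the agents are $N=\{1,2,3\}$. The *connected bundles* are the intervals
$$(a,b]=\{v\in V : a<v\le b\},$$
where $(a,b]=\emptyset$ if $a\ge b$.

Each agent $i$ has a utility function $u_i:2^V\to\mathbb R_+$ that is *monotone*, meaning that $X\subseteq Y$ implies $u_i(X)\le u_i(Y)$. Additive utilities are a special case. We abbreviate $u_i((a,b])$ to $u_i(a,b]$, and a *utility query* returns one such value. For additive utilities, a query is one subtraction of prefix sums.

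A *connected allocation* $(A_1,A_2,A_3)$ is a partition of $V$ into three possibly empty intervals, where agent $i$ receives $A_i$. Two agents are *neighbors* if an edge of the path joins their bundles. For an interval $X$, let
$$\mu_i^k(X)=\max_{(X_1,\dots,X_k)}\ \min_{j\in[k]}u_i(X_j),$$
where the maximum ranges over partitions of $X$ into $k$ possibly empty intervals. If $|X|\ge k$, the maximum is attained with nonempty parts, since no bundle is worth less than $\emptyset$. We write $\mathrm{PMMS}_i(X)=\mu_i^2(X)$ and $\mathrm{MMS}_i=\mu_i^3(V)$.

**Definition 2.1** ([4, 8]). A connected allocation is *PMMS* if $u_i(A_i)\ge \mathrm{PMMS}_i(A_i\cup A_j)$ for all distinct agents $i,j$ such that $i$ and $j$ are neighbors or $A_i=\emptyset$. It is *MMS* if $u_i(A_i)\ge\mathrm{MMS}_i$ for all $i$.

### 2.1 Relationship between PMMS and envy at the border

The following observation is implicit in the proof of Proposition 2.8 of [8].

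**Lemma 2.2.** *Let $u_i$ be monotone, let $X$ and $Y$ be disjoint intervals joined by an edge, and let $v$ be the item of $Y$ next to $X$. If $u_i(X)\ge u_i(Y\setminus\{v\})$, then $u_i(X)\ge\mathrm{PMMS}_i(X\cup Y)$.*

*Proof.* In any partition of $X\cup Y$ into two intervals, the part that misses $v$ is contained in $X$ or in $Y\setminus\{v\}$. That part is therefore worth at most $u_i(X)$. ∎

## 3 The case of three agents

**Theorem 3.1.** *Three agents with monotone utilities on a path of $m$ items always admit a connected PMMS allocation. One can be computed with $O(m)$ utility queries and $O(m)$ further operations, and hence in polynomial time when utilities are additive.*

We look for cuts $x<y$ that give the bundles $(0,x]$, $(x,y]$ and $(y,m]$. Given $x$, each agent marks the rightmost $y$ at which she would accept the right bundle under the test of Lemma 2.2. We place the second cut at the median mark, and take the first $x$ at which some agent accepts the left bundle.

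*Proof.* If $m\le2$, give each agent at most one item. In any partition of $A_i\cup A_j$ into two parts, one part misses $A_j$ and so lies in $A_i$. Thus the allocation is PMMS. Assume from now on that $m\ge3$.

*The second cut.* For $x\in[m-2]$, let the *mark* $r_i(x)$ of agent $i$ be the largest $y\in[m-1]$ such that
$$u_i(y,m]\ \ge\ u_i(x,y-1]. \tag{1}$$
For $y=x+1$ the interval on the right is empty, so the mark exists and exceeds $x$. By monotonicity, (1) remains true when $y$ decreases or $x$ increases. Hence (1) holds for every $y\le r_i(x)$, and $r_i$ is nondecreasing. The median $r(x)$ of the three marks is then nondecreasing as well.

*The first cut.* Let $x\in[m-2]$ be smallest such that some agent $i$ has
$$u_i(0,x]\ \ge\ u_i(x+1,r(x)]. \tag{2}$$
Such an $x$ exists, because the interval on the right is empty for $x=m-2$. Put $y=r(x)$, so that $0<x<y<m$.

*The allocation.* Rename the agents so that agent 1 satisfies (2) and $r_2(x)\le r_3(x)$. The median of three numbers lies weakly between any two of them, so $r_2(x)\le y\le r_3(x)$. Set
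$$A_1=(0,x],\qquad A_2=(x,y],\qquad A_3=(y,m].$$
All three bundles are nonempty, so it suffices to check the hypothesis of Lemma 2.2 for the four ordered pairs of neighbors.

- *Agent 1 toward agent 2.* This is (2).
- *Agent 3 toward agent 2.* This is (1), which holds because $y\le r_3(x)$.
- *Agent 2 toward agent 1.* If $x=1$, then $(0,x-1]$ is empty. Otherwise (2) fails at $x-1$, and so
$$u_2(0,x-1]<u_2(x,r(x-1)]\le u_2(x,y].$$
- *Agent 2 toward agent 3.* If $y=m-1$, then $(y+1,m]$ is empty. Otherwise (1) fails at $y+1>r_2(x)$, and so
$$u_2(y+1,m]<u_2(x,y].$$

Hence the allocation is PMMS.

*Running time.* Start with all marks at position $2$, and try $x=1,2,\dots$ in turn. For each $x$, advance each mark within $[m-1]$ as long as (1) holds at the next position, and then test (2) for each agent. Neither $x$ nor any mark ever moves left, so this takes $O(m)$ queries and operations in total. ∎

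## 4 MMS and PMMS for three agents

The allocation of Section 3 need not be MMS. Suppose all agents have the additive utility with item values $1,3,2,2$ from left to right. The sweep stops at $x=1$ and gives agent 1 utility $1$, while her maximin share is $2$. To avoid this, we let each agent treat the middle bundle as being worth at least her maximin share.

**Theorem 4.1.** *Three agents with monotone utilities on a path of $m$ items always admit a connected allocation that is both MMS and PMMS. One can be computed with $O(m^2)$ utility queries and $O(m^2)$ further operations.*

*Proof.* If $m\le2$, then $\mathrm{MMS}_i=u_i(\emptyset)$ and Theorem 3.1 suffices. Let $m\ge3$. By trying all $O(m^2)$ pairs of cuts, compute for each agent $i$ the value $\mathrm{MMS}_i$ and cuts $0<a_i<b_i<m$ such that she values each of $(0,a_i]$, $(a_i,b_i]$ and $(b_i,m]$ at $\mathrm{MMS}_i$ or more. Define
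$$w_i(X)=\max\{u_i(X),\mathrm{MMS}_i\}.$$
This function is monotone, and $w_i(\emptyset)=\mathrm{MMS}_i$.

Repeat the construction of Section 3 with (1) and (2) replaced by
$$u_i(y,m]\ \ge\ w_i(x,y-1], \tag{3}$$
$$u_i(0,x]\ \ge\ w_i(x+1,r(x)]. \tag{4}$$
The marks exist, because (3) holds at $y=1$: its right side is then $\mathrm{MMS}_i$, and $(1,m]\supseteq(b_i,m]$. Similarly, (4) holds at $x=m-2$, because $(0,m-2]\supseteq(0,a_i]$. As before, (3) remains true when $y$ decreases or $x$ increases. The sweep, with the marks now starting at position $1$, therefore finds $x$, $y=r(x)$ and the naming of the agents in $O(m)$ steps. The four checks of Section 3, whose inequalities did not use $x<y$, now give
$$u_1(0,x]\ge w_1(x+1,y],\qquad u_3(y,m]\ge w_3(x,y-1], \tag{5}$$
$$u_2(0,x-1]<w_2(x,y]\quad\text{if } x>1, \tag{6}$$
$$u_2(y+1,m]<w_2(x,y]\quad\text{if } y<m-1. \tag{7}$$

We claim that $x<y$ and $u_2(x,y]\ge\mathrm{MMS}_2$. If either statement fails, then $w_2(x,y]=\mathrm{MMS}_2$. Agent 2 values both $(0,a_2]$ and $(b_2,m]$ at least this much, so (6) forces $x\le a_2$ and (7) forces $y\ge b_2$. But then $(x,y]$ contains $(a_2,b_2]$, and both statements hold after all. This proves the claim.

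Consequently, $A_1=(0,x]$, $A_2=(x,y]$ and $A_3=(y,m]$ are nonempty and partition $V$, and $w_2(A_2)=u_2(A_2)$. The allocation is MMS by (5) and the claim. Since $w_i\ge u_i$, inequalities (5)–(7) give the hypothesis of Lemma 2.2 for all four ordered pairs of neighbors; when $x=1$ or $y=m-1$, the corresponding comparison is with the empty bundle. Hence the allocation is also PMMS. ∎

## 5 Conclusion

For three agents with monotone utilities on a path, one sweep with a median mark yields PMMS between neighbors. Valuing the middle bundle at no less than the maximin share yields MMS as well. The argument relies on there being three agents: whoever takes the left bundle, the median mark separates the marks of the other two. It does not settle whether connected PMMS allocations of a path exist for four or more agents.

## References

[1] H. Aziz. Pairwise maximin share allocations need not exist. arXiv:2609.06282, 2026.

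[2] X. Bei, Z. Lin, S. Liu, R. Luan, and B. Tao. Fair in pairs? The limits of pairwise maximin shares. arXiv:2609.10493, 2026.

[3] V. Bilò, I. Caragiannis, M. Flammini, A. Igarashi, G. Monaco, D. Peters, C. Vinci, and W. S. Zwicker. Almost envy-free allocations with connected bundles. *Games and Economic Behavior* 131:197–221, 2022.

[4] S. Bouveret, K. Cechlárová, E. Elkind, A. Igarashi, and D. Peters. Fair division of a graph. In *Proceedings of IJCAI*, 2017.

[5] J. Byrka, F. Malinka, and T. Ponitka. Probing EFX via PMMS: (Non-)existence results in discrete fair division. In *Proceedings of AAAI*, 16735–16742, 2026.

[6] I. Caragiannis, D. Kurokawa, H. Moulin, A. D. Procaccia, N. Shah, and J. Wang. The unreasonable fairness of maximum Nash welfare. *ACM Transactions on Economics and Computation* 7(3):12:1–12:32, 2019.

[7] M. Feldman and Y. Nissan. Pairwise maximin share and its epistemic relaxation: Improved approximations and impossibilities. arXiv:2612.06515, 2026.

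[8] H. Hummel and A. Igarashi. Keeping the harmony between neighbors: Local fairness in graph fair division. In *Proceedings of AAMAS*, 2024. Statement numbers refer to arXiv:2401.14825.

[9] W. Stromquist. How to cut a cake fairly. *American Mathematical Monthly* 87(8):640–644, 1980.
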